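\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The Price of Regret Tails in Online Convex Optimization with Stochastic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Regret Tails in Constrained OCO}
\institute{}
\maketitle

\begin{abstract}
We consider online convex optimization (OCO) with adversarial losses and $m$ stochastic constraints, and determine how much constraint violation a prescribed regret tail costs. Suppose that the regret may exceed the $k$-th of a doubling sequence of thresholds with probability at most $e^{-\ell_k}$. Under first-order feedback, we prove that the violation must be of order $m\sqrt{T\sum_k\ell_k}$, where the sum stops at a cutoff set by the horizon $T$ and the Slater margin $\zeta$. A dimension-free algorithm that does not know $\zeta$ matches this bound under mild conditions on the tail. When whole constraint functions are revealed, the sum becomes a maximum, up to an additive dimension term. Three consequences hold when no margin is available. Regret $\mathcal{O}(\sqrt{T\log(1/\delta)})$ at every confidence level $\delta$ forces linear violation. For regret $\mathcal{O}(\sqrt T\log(1/\delta))$, the optimal violation is $\Theta(T^{3/4})$. For regret $\mathcal{O}(\sqrt T/\delta)$ in logarithmic dimension, it is $\Theta(\sqrt T\log T)$ with first-order feedback and $\Theta(\sqrt{T\log T})$ with whole functions.
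\end{abstract}

\section{Introduction}
Online convex optimization models a learner who must commit to each decision before seeing its cost \cite{zinkevich}. In resource allocation and scheduling, decisions also consume random amounts of limited resources. The learner then has two objectives: low regret against the best decision that is feasible in expectation, and low long-run violation of the constraints. Both can be kept near $\sqrt T$, under a Slater condition \cite{ynw} and also without one \cite{yll}.

An operator who runs such a system once needs guarantees that hold with probability $1-\delta$. Zhang, Zhang and Mo \cite{zzm} call the growth of a guarantee as $\delta\to0$ its \emph{confidence cost}, and study how it depends on the feedback. Their Theorem~3 concerns $m$ stochastic constraints with Slater margin $\zeta$. It states that one algorithm, tuned to neither $\zeta$ nor the confidence level, has regret $C_R\sqrt{T\log(m/\delta)}$ and violation $\mathcal{O}(\sqrt T/(\zeta\delta_1)+m\sqrt{T\log(m/\delta_2)})$. The constant $C_R$ is free of $\zeta$, and $\delta,\delta_1,\delta_2$ are separate failure probabilities. They ask whether the factor $1/\delta_1$ can be made logarithmic.

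We ask how far any joint guarantee of this kind can go. The obstacle turns out to be the failure probability of the \emph{regret}, which is paid for in \emph{typical} violation. Abandoning an attractive decision causes large regret if that decision is in fact feasible. A learner who promises that large regret is rare therefore needs strong evidence before abandoning it, and violates the constraint while the evidence accumulates. With first-order feedback, evidence about one decision may say nothing about another. An adversary can then demand a new test at every scale of the regret, and the costs of these tests add up.

We show that this accounts for the optimal violation. Our contributions are the following.
\begin{itemize}
\item We prove a first-order lower bound for a general regret tail. For one constraint, the squared violation is at least of order $T$ times the area under the graph of $\log(1/\delta)$ against the logarithm of the regret threshold. To our knowledge, this gives the first $\Omega(\sqrt T\log T)$ lower bound on long-run violation under stochastic constraints.
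\item We give a primal-dual algorithm that matches the bound up to constant factors, including one in $\zeta$. It takes one projected gradient step per round, and its violation has a sub-Gaussian tail.
\item We show that when whole constraint functions are revealed in low dimension, the height of the same graph replaces its area. This separates the two feedback models.
\end{itemize}
In particular, no algorithm satisfies Theorem~3 of \cite{zzm} with $C_R$ independent of $\zeta$. A constant $C_R$ of order $1/\zeta$ is necessary, and with it the term $\sqrt T/(\zeta\delta_1)$ can be removed altogether.

\section{Related Work}
\subsection{Confidence costs and regret tails}
For adversarial bandits, Gerchinovitz and Lattimore \cite{gl} showed that an algorithm pays more for confidence when it is not told $\delta$. For stochastic bandits, Simchi-Levi et al.\ \cite{szz} characterized trade-offs between expected regret and its tail. These works use changes of measure to turn a promise about rare events into a typical cost, and so do we. In our problem the losses are fully observed, and the cost appears in a second performance metric.

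\subsection{Constrained online convex optimization}
For fixed constraints, Mahdavi et al.\ \cite{mjy} obtained $\mathcal{O}(\sqrt T)$ regret with $\mathcal{O}(T^{3/4})$ violation. Jenatton et al.\ \cite{jha} extended this to the pair $(T^\beta,T^{1-\beta/2})$ for $\beta\ge1/2$. These rates have since been improved, but they reappear below as the exact frontier for stochastic constraints and exponential regret tails. Yu, Neely and Wei \cite{ynw} already gave joint high-probability bounds of order $\sqrt T\log T$ for convex stochastic constraints, with constants depending on the Slater margin. Yu, Lee and Lee \cite{yll} removed the Slater condition.

For adversarial constraints, Sinha and Vaze \cite{sv} obtained $\mathcal{O}(\sqrt T\log T)$ violation through an exponential Lyapunov function. We borrow their idea that violation certifies negative regret, which pays for a geometrically growing multiplier. Our dual update is Hedge \cite{fs}. What is new in our algorithm is the schedule that fits it to a prescribed tail without logarithmic losses. For whole functions we use optimistic feasible sets, a standard device (see, e.g., \cite{stradi}).

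\subsection{Lower bounds under constraints}
The closest lower bound is due to Aggarwal \cite{aggarwal}. A test between two Gaussian means there yields a trade-off between expected regret and expected violation. In particular, $\mathcal{O}(\sqrt T)$ violation without a margin forces linear regret. Our Theorem~\ref{thm:full}(a) is a tail version of this two-point argument that also accounts for the margin. At polynomially small failure probabilities, a single test gives only $\sqrt{T\log T}$, and Theorem~\ref{thm:lower} goes beyond that. Phases of increasing reward that may stop at any time were used by Immorlica et al.\ \cite{isss} for adversarial knapsacks. We combine such phases with a separate statistical test in each one.

\section{Problem Setup}
\subsection{The Constrained Online Protocol}
The learner knows $T$, $m$ and a convex compact set $\K\subset\mathbb{R}^d$. In round $t$ it chooses $x_t\in\K$, possibly at random. It then sees the loss function $f_t$ and receives feedback on random constraints $g_t=(g_t^{(1)},\dots,g_t^{(m)})$. Under \emph{first-order feedback} it sees $g_t^{(i)}(x_t)$ and $\nabla g_t^{(i)}(x_t)$ for each $i$. Under \emph{full-function feedback} it sees the functions $g_t^{(i)}$ themselves. We write $\bar g^{(i)}=\EE g_t^{(i)}$, and $\mathcal F_t$ is generated by the learner's randomness and $g_1,\dots,g_t$.

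\subsection{Performance Metrics}
Let $x^\star$ minimize $\sum_tf_t$ over the points of $\K$ with $\bar g^{(i)}\le0$ for all $i$. The regret and the long-run violation are
\[
R_T=\sum_{t=1}^T\big[f_t(x_t)-f_t(x^\star)\big],\qquad
\hat V_T=\sum_{i=1}^m\Big[\sum_{t=1}^Tg_t^{(i)}(x_t)\Big]_+.
\]
A \emph{tail profile} consists of thresholds $r_k=2^kr_0$ and exponents $\ell_k$, for $k\ge0$, with
\[
r_0\ge\sqrt T,\qquad 16\le\ell_k\le\ell_{k+1}\le4\ell_k.
\]
The last inequality says that the required tail decays no faster than a Gaussian one. An algorithm \emph{meets the profile with factor $A$} on a class of instances if, on each of them,
\[
\PP(R_T>Ar_k)\le e^{-\ell_k}\qquad\text{for all }k\ge0.
\]
Put $S_k=\ell_0+\dots+\ell_k$. Scale $k$ is \emph{active} for the margin $\zeta$ if
\[
r_k\le T\qquad\text{and}\qquad\zeta r_k\le2\sqrt{T\ell_k}.
\]
Since $r_k/\sqrt{\ell_k}$ is nondecreasing, the active scales form an initial segment. Let $k(\zeta)$ be their number. The \emph{area} and \emph{height} of the profile are
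\[
S(\zeta)=\sum_{k\text{ active}}\ell_k,\qquad H(\zeta)=\max_{k\text{ active}}\ell_k,
\]
and both are zero if no scale is active.

\subsection{Assumptions}
We use the constrained model of \cite{zzm}, with all scale parameters set to one.

\begin{assumption}[Domain and Losses]\label{as:loss}
The diameter of $\K$ is at most $1$. The losses are convex, are fixed in advance, and have subgradients of norm at most $1$.
\end{assumption}

\begin{assumption}[Stochastic Constraints]\label{as:con}
The tuples $g_1,\dots,g_T$ are i.i.d., and:
\begin{itemize}
\item[(a)] each mean $\bar g^{(i)}$ is convex;
\item[(b)] some $\hat x\in\K$ has $\bar g^{(i)}(\hat x)\le-\zeta$ for all $i$, where $\zeta\in[0,1]$;
\item[(c)] each $g_t^{(i)}:\K\to[-1,1]$ is $1$-Lipschitz, $\|\nabla g_t^{(i)}(x)\|\le1$, and $\EE\nabla g_t^{(i)}(x)$ is a subgradient of $\bar g^{(i)}$ at $x$.
\end{itemize}
\end{assumption}

Let $\mathcal E(\zeta,d)$ be the class of these instances in dimension at most $d$. The case $\zeta=0$ asks only for feasibility. As in \cite{zzm}, only the means need be convex. The last condition in (c) holds for convex samples and for continuously differentiable ones. Note that $|R_T|\le T$ and $\hat V_T\le mT$.

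The upper bounds also need room for a union bound over constraints and scales. The lower bounds do not.

\begin{assumption}[Minimal Confidence]\label{as:prof}
$\ell_k\ge\log(m(k+2))$ for all $k$.
\end{assumption}

\section{Main Results}
Each theorem below is followed by a short discussion and a proof sketch. Appendices~A--E contain the full proofs. Constants are not optimized.

\subsection{A Multi-Scale Lower Bound under First-Order Feedback}
\begin{theorem}[Area Lower Bound]\label{thm:lower}
Fix a tail profile, $\zeta\in[0,1/8]$, $A\ge1$, and a scale $K$ with $72Ar_K\le T$. Let $d=\lfloor K/4\rfloor+2$. If an algorithm with first-order feedback meets the profile with factor $A$ on $\mathcal E(\zeta,d)$, then on some instance of this class with linear losses,
\[
\PP\left(\frac{\hat V_T}{m}\ge\frac{\sqrt{T\min\{S_K,T\}}}{1500}-80A\zeta r_K-\sqrt T\right)\ge\frac9{10}.
\]
\end{theorem}
The hypothesis concerns rare events, whereas the conclusion concerns a typical run. The term $80A\zeta r_K$ bounds the violation that the learner can cancel by spending regret at the Slater point, and it explains the definition of an active scale. The dimension is at most $2+\frac18\log_2T$.

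\noindent\textbf{Proof sketch.} (The complete proof is in Appendix~B.)
We split time into phases. Phase $j$ rewards vertex $j$ of a simplex, with a total reward $16$ times that of the previous phase. Every rewarded vertex is slightly infeasible, and each round gives information about at most one of them. In an alternative instance, vertex $j$ is feasible and the rewards stop after phase $j$. Leaving the vertex would there cause regret that earlier gains cannot cover. So the learner must stay until it has rejected this alternative at the confidence level prescribed for that scale. The tests share $T$ samples, which is too few to finish most of them.

\subsection{A Matching Primal-Dual Algorithm}
The algorithm runs in epochs $k=0,1,\dots$, with parameters
\[
\theta_k=\sqrt{\frac{S_k}{T}},\qquad
h_k=\sup_{j\ge k}\ 2^{k-j}\ell_j\sqrt{\frac{T}{\max\{S_k,\ell_j\}}},\qquad
\Lambda_k=\frac{r_k}{h_k}.
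\]
It starts at any $x_1\in\K$ and sets $Q=0\in\mathbb{R}^m$ at the start of each epoch. A round $t$ of epoch $k$ performs
\begin{align*}
w_t^{(i)}&=\frac{\exp(\theta_kQ^{(i)})}{1+\sum_{l}\exp(\theta_kQ^{(l)})},\\
x_{t+1}&=\Pi_\K\Big(x_t-\frac1{r_k}\Big(\nabla f_t(x_t)+\Lambda_k\sum_iw_t^{(i)}\nabla g_t^{(i)}(x_t)\Big)\Big),\\
Q^{(i)}&\leftarrow Q^{(i)}+g_t^{(i)}(x_t)-9\theta_k.
\end{align*}
The epoch is \emph{completed} as soon as the potential
\[
\Phi=\theta_k^{-1}\log\Big(1+\sum_i\exp(\theta_kQ^{(i)})\Big)
\]
is at least $12h_k$. An epoch with $9\theta_k>1$ is instead \emph{idle}: it uses $w_t=0$ and is never completed.

\begin{theorem}[Area Upper Bound]\label{thm:upper}
Under Assumption~\ref{as:prof}, for all $\zeta$ and $d$, this algorithm meets the profile with factor $8$ on $\mathcal E(\zeta,d)$. On every instance of the class and for all $\delta\in(0,1)$,
\[
\PP\left(\hat V_T\le253\,m\sqrt{T\big(S(\zeta)+\ell_0+\log(1/\delta)\big)}\right)\ge1-\delta.
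\]
\end{theorem}
The algorithm uses neither $\zeta$ nor $\delta$. The two kinds of confidence are priced differently. The failure probability of the violation enters once, while that of the regret enters at every active scale.

\noindent\textbf{Proof sketch.} (The complete proof is in Appendix~C.)
Relaxing the constraints by $9\theta_k$ creates a negative drift. This drift absorbs the second-order terms of both updates and, with the choice of $h_k$, the variance term of an exponential supermartingale. Up to noise, a completed epoch has regret at most $-9r_k$, which pays for the next epoch. If the last epoch is $\kappa$, the violation is $\mathcal{O}(m\sqrt{TS_\kappa})$ on every sample path. Finally, comparison with $\hat x$ shows that an epoch of inactive scale $k$ is completed with conditional probability at most $e^{-\ell_k}$.

\subsection{Full-Function Feedback}
\begin{theorem}[Height Bounds]\label{thm:full}
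Consider full-function feedback.
\begin{itemize}
\item[(a)] Let $\zeta\in[0,1/8]$, $0<\rho\le T/4$ and $\ell\ge16$. If an algorithm has $\PP(R_T>\rho)\le e^{-\ell}$ throughout $\mathcal E(\zeta,1)$, then on some instance of this class,
\[
\PP\left(\frac{\hat V_T}{m}\ge\frac{\sqrt{T\min\{\ell,T\}}}{6}-4\zeta\rho-2\sqrt T\right)\ge\frac9{10}.
\]
\item[(b)] Under Assumption~\ref{as:prof}, an algorithm that is given $\zeta$ meets the profile with factor $8$ on $\mathcal E(\zeta,d)$ and satisfies, for a universal $C$ and all $\delta\in(0,1)$,
\[
\PP\left(\hat V_T\le Cm\sqrt{T\big(H(\zeta)+\ell_0+d+\log(1/\delta)\big)}\right)\ge1-\delta.
\]
\end{itemize}
\end{theorem}
Part (a) uses affine constraint samples and one fixed strongly convex loss, so curvature does not remove this cost.

\noindent\textbf{Proof sketch.} (The complete proof is in Appendix~D.)
Part (a) is a single test. For part (b), we run gradient descent on an optimistic estimate of the feasible set, refreshed at doubling times. Every sample is informative about every decision, so one test at the highest required confidence serves all scales.

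\subsection{Corollaries}
Fix a profile and $A\ge8$. Let $V^{\mathrm{first}}$ be the infimum of all $v$ for which some first-order algorithm meets the profile with factor $A$ and has $\PP(\hat V_T\le v)\ge1/2$, both throughout $\mathcal E(\zeta,d)$. Define $V^{\mathrm{full}}$ likewise for full-function feedback. The corollaries are proved in Appendix~E.

\begin{corollary}[Minimax Violation]\label{cor:minimax}
There are $c,C>0$, depending only on $A$, such that the following holds. Suppose that Assumption~\ref{as:prof} holds, $\zeta\le c$, $r_0\le cT$ and $d\ge2+k(\zeta)/4$. Then
\begin{align*}
c\sqrt{T\min\{S(C\zeta),T\}}-\sqrt T&\le V^{\mathrm{first}}/m\le C\sqrt{T\min\{S(\zeta)+\ell_0,T\}},\\
c\sqrt{T\min\{H(C\zeta),T\}}-2\sqrt T&\le V^{\mathrm{full}}/m\le C\sqrt{T\min\{H(\zeta)+\ell_0+d,T\}}.
\end{align*}
\end{corollary}

\begin{corollary}[Threshold for Sub-Gaussian Regret]\label{cor:gauss}
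Let $\zeta>0$.
\begin{itemize}
\item[(a)] Let $1\le C_R\le1/(100\zeta)$, and let $T$ be large in terms of $C_R$ and $m$. Suppose that $\PP(R_T>C_R\sqrt{T\log(m/\delta)})\le\delta$ for all $\delta$, throughout $\mathcal E(\zeta,1)$. Then, under either feedback, some instance has $\hat V_T\ge mT/(60C_R)$ with probability at least $9/10$.
\item[(b)] One first-order algorithm, given $\zeta$, satisfies each of
\[
R_T=\mathcal{O}\big(\zeta^{-1}\sqrt{T\log(m/\delta)}\big),\qquad
\hat V_T=\mathcal{O}\big(m\sqrt{T\log(m/\delta)}\big)
\]
with probability $1-\delta$, for all $\delta\le1/2$ and in every dimension.
\end{itemize}
\end{corollary}
The instances in (a) have interior Slater points and satisfy Assumptions~2--4 and~8 of \cite{zzm}. This proves the claim made in the introduction about Theorem~3 of that paper.

\begin{corollary}[Optimal Rates and Feedback Separation]\label{cor:rates}
Let $m=1$ and $N=\log\min\{T,1/\zeta\}$. Let $N$ be large, and let $d$ be a sufficiently large constant multiple of $N$. Require that $R_T\le C'\phi(\delta)$ with probability $1-\delta$, where $C'$ is any sufficiently large constant. The optimal median violation has the following order.
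\begin{center}\small
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c}
\toprule
$\phi(\delta)$ & Required for & First-order & Full-function\\
\midrule
$\sqrt T\log^a(1/\delta)$ & all $\delta\le\frac12$ & \multicolumn{2}{c}{$\sqrt T\min\{T^{1/(4a)},\zeta^{-1/(2a-1)}\}$ in both}\\[2pt]
$T^\beta\log(1/\delta)$, $\zeta=0$ & all $\delta\le\frac12$ & \multicolumn{2}{c}{$T^{1-\beta/2}$ in both}\\[2pt]
$\sqrt T/\delta$ & all $\delta\le\frac12$ & $N\sqrt T$ & $\sqrt{NT}$\\[2pt]
$\sqrt{T\log(1/\delta)}$ & one given $\delta$ & $\sqrt{NT\log(1/\delta)}$ & $\sqrt{T\log(1/\delta)}$\\
\bottomrule
\end{tabular}
\end{center}
Here $a>1/2$ and $\beta\in[1/2,1)$ are fixed, and constants may depend on $a$, $\beta$, $C'$ and $d/N$. The last row assumes $\max\{16,\log\log T\}\le\log(1/\delta)\le\sqrt T$, and its last entry also assumes $\log(1/\delta)\ge N$.
\end{corollary}
For $a=1$ the first row is $\min\{T^{3/4},\sqrt T/\zeta\}$. Thus the familiar rates $T^{3/4}$ and $\sqrt T/\zeta$ are both optimal for exponential regret tails. The first two rows are driven by very small values of $\delta$, but the last two need only $\delta\ge1/T$. At $\zeta=0$ and the single level $\delta=1/T$, first-order feedback costs $\Theta(\sqrt T\log T)$ and full-function feedback costs $\Theta(\sqrt{T\log T})$.

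\section{Conclusion}
Under stochastic constraints, the tail required of the regret determines the optimal violation. It does so through its area under first-order feedback, and through its height under full-function feedback in low dimension. Three questions remain. Theorem~\ref{thm:lower} uses nonconvex samples with a convex mean, and we do not know whether it holds unchanged for convex samples. At a single constant confidence level, Assumption~\ref{as:prof} leaves a gap of up to $\sqrt{\log(m\log T)}$ between our bounds. We also do not determine the full-function rate when $d$ is much larger than the height.

\appendix
\section{Auxiliary Lemmas}
We use three standard facts.
\begin{itemize}
\item \emph{Hoeffding's lemma.} A centered variable $X$ with values in an interval of length $b$ has $\EE e^{sX}\le e^{s^2b^2/8}$.
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.
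\item \emph{Gradient descent.} On a convex set of diameter at most $1$, projected steps of size $\eta$ along $-v_t$ satisfy $\sum_{t\in I}\langle v_t,x_t-u\rangle\le\frac1{2\eta}+\frac\eta2\sum_{t\in I}\|v_t\|^2$ for every interval $I$ and every $u$ in the set.
\end{itemize}

\subsection{Change of Measure}
\begin{lemma}\label{lem:com}
Consider two instances whose constraints are generated from independent random signs. Suppose that, up to round $n$, they differ only in the law of signs $\xi_1,\dots,\xi_n$, which have mean $\epsilon\in[0,1]$ under $\PP$ and mean $0$ under $\PP'$. Suppose that $\xi_t$ affects only the feedback of round $t$, and only if $I_t=1$, where $I_t\in\{0,1\}$ is a function of $x_t$. If an event $E$ is determined by $x_1,\dots,x_n$ and implies $\sum_{t\le n}I_t\le\nu$, then
\[
\PP(E)\le\sqrt{e^{\nu\epsilon^2}\,\PP'(E)}.
\]
\end{lemma}
\begin{proof}
The event $E$ belongs to the $\sigma$-field generated by the learner's randomness, all other signs up to round $n$, and $I_1\xi_1,\dots,I_n\xi_n$. On this field the likelihood ratio is $d\PP/d\PP'=Y=\prod_{t\le n}(1+\epsilon I_t\xi_t)$. Under $\PP'$, the $t$-th factor has conditional second moment $(1+\epsilon^2)^{I_t}$. Hence $Y^2(1+\epsilon^2)^{-\sum_tI_t}$ has mean $1$, and $\EE'[Y^2\mathbf 1_E]\le e^{\nu\epsilon^2}$. Apply Cauchy--Schwarz to $\PP(E)=\EE'[Y\mathbf 1_E]$. \qed
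\end{proof}

\subsection{Martingale Sums over Intervals}
\begin{lemma}\label{lem:scan}
Let $D_1,\dots,D_T$ be adapted, with $\EE[e^{sD_t}\mid\mathcal F_{t-1}]\le e^{2s^2}$ for all real $s$. Let $\theta>0$ and $h\ge4/\theta$. The probability that some interval $I$ has $\sum_{t\in I}(D_t-2\theta)\ge7h$ is at most $2(1+T\theta^2)e^{-3\theta h}$.
\end{lemma}
\begin{proof}
Write $I=(t_1,t_2]$, and let $t_0$ be the largest multiple of $\lceil\theta^{-2}\rceil$ not exceeding $t_1$. The sum over $I$ equals
\[
\sum_{t_0<t\le t_2}(D_t-2\theta)+\sum_{t_0<t\le t_1}(-D_t-2\theta)+4\theta(t_1-t_0).
\]
The last term is at most $4/\theta\le h$, so one of the two sums is at least $3h$. For a fixed $t_0$ and a fixed sign, $\exp(\theta\sum_{t_0<t\le n}(\pm D_t-2\theta))$ is a supermartingale in $n$. Apply Ville's inequality and a union bound over the two signs and the at most $1+T\theta^2$ values of $t_0$. \qed
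\end{proof}

\subsection{Epoch Parameters}
\begin{lemma}\label{lem:par}
For all $k$ and $K$:
\begin{itemize}
\item[(a)] $\ell_k/\theta_k\le h_k\le\sqrt{T\ell_k}$;
\item[(b)] $(\ell_j/r_j)\Lambda_k^2\le\Lambda_k\theta_k+r_j/T$ for all $j\ge k$;
\item[(c)] $\sum_{k\le K}h_k\le8\sqrt{TS_K}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h_{k,j}$ be the $j$-th term of the supremum that defines $h_k$.

(a) We have $h_{k,k}=\ell_k/\theta_k$ and $h_{k,j}\le2^{k-j}\sqrt{T\ell_j}\le\sqrt{T\ell_k}$.

(b) From $h_k\ge h_{k,j}$ we get $\Lambda_k\le(r_j/\ell_j)\sqrt{\max\{S_k,\ell_j\}/T}$. If $S_k\ge\ell_j$, this gives $(\ell_j/r_j)\Lambda_k\le\theta_k$. Otherwise it gives $(\ell_j/r_j)\Lambda_k^2\le r_j/T$.

(c) For $k\le j\le K$ we use $S_j\le(j-k+1)\max\{S_k,\ell_j\}$. For $j>K$ we use $h_{k,j}\le2^{k-K}\sqrt{T\ell_K}$. Therefore
\[
\frac{h_k}{\sqrt T}\le\sum_{j=k}^K2^{k-j}\sqrt{j-k+1}\,\frac{\ell_j}{\sqrt{S_j}}+2^{k-K}\sqrt{\ell_K}.
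\]
Sum over $k\le K$, using $\sum_{n\ge0}2^{-n}\sqrt{n+1}\le3$ and $\sum_{j\le K}\ell_j/\sqrt{S_j}\le2\sqrt{S_K}$. \qed
\end{proof}

\subsection{Uniform Deviations}
\begin{lemma}\label{lem:unif}
There is a universal $C$ such that, for all $i$, $n$ and $L>0$, with probability at least $1-e^{-L}$,
\[
\sup_{x\in\K}\Big|\frac1n\sum_{t\le n}g_t^{(i)}(x)-\bar g^{(i)}(x)\Big|\le C\sqrt{\frac{d+L}{n}}.
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, the process is sub-Gaussian at each point with parameter $1/\sqrt n$, and its increments are sub-Gaussian with parameter $\|x-x'\|/\sqrt n$. For $s\le1$, the set $\K$ has an $s$-net of size at most $(3/s)^d$. Dudley's inequality \cite[Theorem~8.1.3]{vershynin} thus bounds the expected supremum by $\mathcal{O}(\sqrt{d/n})$. Changing one sample changes the supremum by at most $2/n$, so the bounded differences inequality \cite[Theorem~6.2]{blm} adds at most $\sqrt{2L/n}$. \qed
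\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We construct one constraint and use $m$ identical copies of it.

\paragraph{Scales.}
Let $J=\lfloor K/4\rfloor+1$. For $j=1,\dots,J$ put
\[
k_j=K-4(J-j),\qquad\rho_j=Ar_{k_j},\qquad L_j=\ell_{k_j}.
\]
Let $\Sigma=\sum_jL_j$, $p_j=L_j/\Sigma$ and $\epsilon=\min\{1,\sqrt{\Sigma/(8T)}\}$. Since the exponents are nondecreasing, $\Sigma\ge S_K/4$. Since $\rho_{j+1}=16\rho_j$, we have $\sum_{i<j}\rho_i\le\rho_j/15$.

The first rounds are divided into consecutive phases of lengths
\[
n_j=\lceil Tp_j/2+32\rho_j\rceil.
\]
They fit in the horizon, because $\sum_jn_j\le T/2+33\cdot\frac{16}{15}\rho_J\le T$. Put $\gamma_j=32\rho_j/n_j\le1$.

\paragraph{Instances.}
The domain consists of the points $x=\frac12(y,z)$ with $y\in\mathbb{R}_{\ge0}^J$, $\sum_jy_j\le1$ and $z\in[0,1]$. Its diameter is at most $\sqrt3/2$. With $\psi(s)=[2s-1]_+^2$ and independent signs $\xi_{t,j}$, define
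\[
g_t(x)=\frac1{16}\sum_{j=1}^J\xi_{t,j}\psi(y_j)-2\zeta z.
\]
In the main instance $\PP$, all signs have mean $\epsilon$. The loss is $(z-\gamma_jy_j)/4$ in phase $j$, and $z/4$ after the last phase. The alternative $\PP_j$ makes two changes: the signs $\xi_{t,j}$ have mean $0$ for all $t$, and the loss is $z/4$ in all rounds after phase $j$.

At most one coordinate $y_j$ exceeds $1/2$. Both $\psi$ and $\psi'$ vanish on $[0,1/2]$, and $0\le\psi'\le4$ on $[0,1]$. Hence all gradients with respect to $(y,z)$ have norm at most $\sqrt2/4$, and those with respect to $x$ have norm less than $1$. Also $|g_t|\le1$, and each mean constraint is convex and equals $-2\zeta$ at $(y,z)=(0,1)$. So all these instances belong to $\mathcal E(\zeta,J+1)$. The feedback in round $t$ depends on $\xi_{t,j}$ only if $y_{t,j}>1/2$.

\paragraph{One test per phase.}
Let $\bar y_j$ be the average of $y_{t,j}$ over phase $j$. Under $\PP_j$, the point $(y,z)=(e_j,0)$ is feasible and has total loss $-8\rho_j$. The learner's total loss is at least $-8\sum_{i<j}\rho_i-8\rho_j\bar y_j$. Thus $\bar y_j\le3/4$ implies
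\[
R_T\ge8\rho_j\Big(\frac14-\frac1{15}\Big)>\rho_j,
\]
and the profile gives $\PP_j(\bar y_j\le3/4)\le e^{-L_j}$.

Let $\nu_j$ count all rounds up to the end of phase $j$, including those of earlier phases, in which $y_{t,j}>1/2$. Define
\[
E_j=\{\bar y_j\le3/4,\ \nu_j\le4Tp_j\}.
\]
The losses of $\PP$ and $\PP_j$ agree up to the end of phase $j$, and $4Tp_j\epsilon^2\le L_j/2$. Lemma~\ref{lem:com} therefore gives $\PP(E_j)\le e^{-L_j/4}\le e^{-4}$.

\paragraph{Combining the tests.}
From now on we work under $\PP$, and give phase $j$ the weight $p_j$. Since $\sum_j\nu_j\le T$, the phases with $\nu_j>4Tp_j$ have total weight at most $1/4$. By Markov's inequality, $\sum_jp_j\mathbf 1_{E_j}\le1/4$ except with probability $4e^{-4}$. In that case the phases with $\bar y_j>3/4$ have total weight at least $1/2$. By Jensen's inequality, the sum of $\psi(y_{t,j})$ over such a phase is at least $n_j/4\ge Tp_j/8$. With $Z=\sum_tz_t$, we obtain
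\[
\sum_t\bar g(x_t)\ge\frac{\epsilon T}{256}-2\zeta Z\ge\frac{\sqrt{T\min\{S_K,T\}}}{1500}-2\zeta Z.
\]
The origin is feasible and has loss zero, so $R_T\ge Z/4-8\sum_j\rho_j\ge Z/4-9\rho_J$. Except with probability $e^{-16}$ we have $R_T\le\rho_J$, and then $2\zeta Z\le80A\zeta r_K$.

Finally, the martingale $\sum_t(g_t(x_t)-\bar g(x_t))$ has variance at most $T/256$. By Chebyshev's inequality it is at least $-\sqrt T$ except with probability $1/256$. The three failure probabilities sum to less than $1/10$. \qed

\section{Proof of Theorem \ref{thm:upper}}
Let $\omega_t=\sum_iw_t^{(i)}\le1$. For a fixed $u\in\K$ define
\[
X_t(u)=\sum_iw_t^{(i)}\Big(g_t^{(i)}(x_t)+\langle\nabla g_t^{(i)}(x_t),u-x_t\rangle\Big)
\]
and $D_t(u)=X_t(u)-\EE[X_t(u)\mid\mathcal F_{t-1}]$. The point $x_t$, the weights $w_t$ and the epoch of round $t$ are $\mathcal F_{t-1}$-measurable. Assumption~\ref{as:con} gives $\EE[X_t(u)\mid\mathcal F_{t-1}]\le\langle w_t,\bar g(u)\rangle$ and $|X_t(u)|\le2\omega_t$. By Hoeffding's lemma,
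\begin{equation}
\EE[e^{sD_t(u)}\mid\mathcal F_{t-1}]\le e^{2s^2\omega_t^2}\qquad\text{for all real }s.\tag{T2.1}
\end{equation}

\paragraph{One epoch.}
Fix an epoch that is not idle and drop its index $k$. By Lemma~\ref{lem:par}(a) and Assumption~\ref{as:prof}, we have $h\ge1$, and the potential starts at $\theta^{-1}\log(m+1)\le h$. The potential is nonnegative, dominates each $Q^{(i)}$, and rises by at most $1$ per round.

Put $q_i=g_t^{(i)}(x_t)-9\theta$, so that $|q_i|\le2$ and $|\theta q_i|\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the change of $\Phi$ in round $t$ is
\[
\frac1\theta\log\Big(1+\sum_iw_t^{(i)}(e^{\theta q_i}-1)\Big)
\le\sum_iw_t^{(i)}(q_i+\theta q_i^2)
\le\langle w_t,g_t(x_t)\rangle-5\theta\omega_t.
\]
Let $I$ be an interval within the epoch. Convexity of $f_t$ and the gradient descent bound give
\begin{align*}
\sum_{t\in I}\Big[f_t(x_t)-f_t(u)+\Lambda\big(\langle w_t,g_t(x_t)\rangle-X_t(u)\big)\Big]
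&\le\frac r2+\frac1r\sum_{t\in I}(1+\Lambda^2\omega_t^2)\\
&\le2r+\Lambda\theta\sum_{t\in I}\omega_t,
\end{align*}
where we used $T\le r^2$ and $\Lambda/r=1/h\le\theta$. Let $\Delta_I\Phi$ be the change of $\Phi$ over $I$. Combining the two bounds,
\begin{equation}
\sum_{t\in I}[f_t(x_t)-f_t(u)]+\Lambda\,\Delta_I\Phi
\le2r+\Lambda\sum_{t\in I}\big[D_t(u)+\langle w_t,\bar g(u)\rangle-4\theta\omega_t\big].\tag{T2.2}
\end{equation}

\paragraph{The regret tail.}
Let $k_t$ be the epoch of round $t$, let $\kappa=k_T$, and put
\[
M=\sum_{t=1}^T\Lambda_{k_t}\big(D_t(x^\star)-4\theta_{k_t}\omega_t\big).
\]
Apply (T2.2) to each whole epoch with $u=x^\star$, recalling that $\Lambda_kh_k=r_k$. An epoch $k<\kappa$ has $\Delta\Phi\ge11h_k$, so its regret is at most $-9r_k$ plus its share of $M$. The last epoch has $\Delta\Phi\ge-h_\kappa$, so its regret is at most $3r_\kappa$ plus its share of $M$. If the last epoch is idle, the same bound follows directly from gradient descent. Since $\sum_{k<\kappa}r_k=r_\kappa-r_0$,
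\begin{equation}
R_T\le9r_0-6r_\kappa+M.\tag{T2.3}
\end{equation}
For each $j$, let $\mathcal B_j$ be the event that
\[
\sum_t\Lambda_{k_t}D_t(x^\star)>3r_j+\frac{2\ell_j}{r_j}\sum_t\Lambda_{k_t}^2\omega_t^2.
\]
Using (T2.1) with $s=\Lambda_{k_t}\ell_j/r_j$ and Ville's inequality, we get $\PP(\mathcal B_j)\le e^{-3\ell_j}$. If $\kappa\le j$ and $\mathcal B_j$ does not occur, Lemma~\ref{lem:par}(b) gives $M\le5r_j$.

Now fix $k$. By Assumption~\ref{as:prof},
\[
\PP\Big(\bigcup_{j\ge k}\mathcal B_j\Big)\le e^{-\ell_k}\sum_{j\ge0}(j+2)^{-2}\le e^{-\ell_k}.
\]
Outside this union, $M\le5\max\{r_k,r_\kappa\}$. If $\kappa\le k$, then (T2.3) gives $R_T\le3r_0+5r_k$. If $\kappa>k$, it gives $R_T\le9r_0-r_\kappa$. In both cases $R_T\le8r_k$, so the algorithm meets the profile with factor $8$.

\paragraph{A pathwise bound on the violation.}
Consider an epoch $k$ of length $n$. If it is not idle, it ends with $Q^{(i)}\le\Phi\le13h_k$, so it contributes at most $13h_k+9\theta_kn$ to $\sum_tg_t^{(i)}(x_t)$. An idle epoch contributes at most $n\le9\theta_kn$. By Lemma~\ref{lem:par}(c),
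\begin{equation}
\hat V_T\le m\Big(13\sum_{k\le\kappa}h_k+9\theta_\kappa T\Big)\le113\,m\sqrt{TS_\kappa}.\tag{T2.4}
\end{equation}

\paragraph{The number of epochs.}
Let $k$ be inactive, and suppose that epoch $k$ is completed in round $t_2$. We again drop the index $k$. Let $t_1$ be the last round of the epoch that starts with $\Phi\le h$. After that round $\Phi\le2h$, so $I=(t_1,t_2]$ is nonempty and $\Delta_I\Phi\ge10h$. Every round of $I$ starts with $\Phi>h$ and hence has $\omega_t=1-e^{-\theta\Phi}\ge1/2$.

Apply (T2.2) with $u=\hat x$, use $f_t(x_t)-f_t(\hat x)\ge-1$, and divide by $\Lambda$:
\[
8h\le\sum_{t\in I}\big(D_t(\hat x)-2\theta\big)+|I|\Big(\frac hr-\frac\zeta2\Big).
\]
If $r>T$, the last term is at most $h$. Otherwise, inactivity gives $\zeta r>2\sqrt{T\ell}\ge2h$, and the last term is negative. In both cases $\sum_{t\in I}(D_t(\hat x)-2\theta)\ge7h$.

Apply Lemma~\ref{lem:scan} to the rounds from the start of epoch $k$ onward, conditionally on the earlier history. Since $\theta_kh_k\ge\ell_k\ge16$, the conditional probability of completing the epoch is at most
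\[
2(1+S_k)e^{-3\ell_k}\le4(k+1)\ell_ke^{-3\ell_k}\le e^{-\ell_k}.
\]
Multiplying over epochs, $\PP(\kappa>k)\le\exp(-(S_k-S(\zeta)))$ for every inactive $k$.

Take the least $k$ with $S_k\ge S(\zeta)+\log(1/\delta)$. It is inactive, so $\PP(\kappa>k)\le\delta$. Either $k=0$, or $S_k\le5S_{k-1}\le5(S(\zeta)+\log(1/\delta))$. The theorem follows from (T2.4) and $113\sqrt5<253$. \qed

\section{Proof of Theorem \ref{thm:full}}
\paragraph{Part (a).}
On $\K=[0,1]$, take $f_t(x)=(2-x)^2/4$ and $m$ copies of
\[
g_t(x)=\tfrac12\xi_tx-2\zeta(1-x).
\]
The signs $\xi_t$ have mean $\epsilon=\min\{1,\sqrt{\ell/(2T)}\}$ under $\PP$ and mean $0$ under $\PP'$. Both instances have $\bar g(0)=-2\zeta$ and belong to $\mathcal E(\zeta,1)$.

Let $Z=\sum_t(1-x_t)$. Under $\PP'$ the point $1$ is feasible, so $R_T\ge Z/2$ and $\PP'(Z>2\rho)\le e^{-\ell}$. Lemma~\ref{lem:com} with $I_t=1$ gives $\PP(Z>2\rho)\le e^{-\ell/4}\le e^{-4}$. Under $\PP$, on the event $Z\le2\rho\le T/2$,
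\[
\sum_t\bar g(x_t)=\frac\epsilon2(T-Z)-2\zeta Z\ge\frac{\sqrt{T\min\{\ell,T\}}}{6}-4\zeta\rho.
\]
The martingale $\sum_t(g_t(x_t)-\bar g(x_t))$ has variance at most $T/4$, so it is at least $-2\sqrt T$ except with probability $1/16$. Finally, $e^{-4}+1/16<1/10$.

\paragraph{Part (b): the algorithm.}
Let $B=\lfloor\log_2T\rfloor$. For $b=0,\dots,B$, put $n_b=2^b$, and let block $b$ consist of the rounds in $(n_b,\min\{2n_b,T\}]$. Define
\[
G=\max_i\bar g^{(i)},\qquad
\hat G_b=\max_i\frac1{n_b}\sum_{t\le n_b}g_t^{(i)},\qquad
\beta_b(L)=\sqrt{\frac{6(L+B-b)}{n_b}}.
\]
With $\bar H=H(\zeta)+\ell_0$, let $\K_b$ be the convex hull of
\[
\big\{x\in\K:\hat G_b(x)\le\max\{\beta_b(\bar H),\textstyle\min_\K\hat G_b\}\big\}.
\]
The first round is played arbitrarily. In block $b$ the learner runs gradient descent on the losses over $\K_b$, with step $n_b^{-1/2}$. Its regret in the block against any point of $\K_b$ is at most $\sqrt{n_b}$. Summing a geometric series gives $1+\sum_b\sqrt{n_b}\le3.5\sqrt T$. For $L\ge16$, Jensen's inequality gives
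\begin{equation}
\sum_bn_b\beta_b(L)\le\sqrt{6T}\sum_{s\ge0}2^{-s/2}\sqrt{L+s}
\le(2+\sqrt2)\sqrt{6T(L+1+\sqrt2)}\le9\sqrt{TL}.\tag{T3.1}
\end{equation}

\paragraph{Part (b): the regret tail.}
Fix $k$. For any deterministic points $u_b\in\K$, Hoeffding's inequality shows that
\begin{equation}
\hat G_b(u_b)\le G(u_b)+\beta_b(\ell_k)\qquad\text{for all }b,\tag{T3.2}
\end{equation}
except with probability $m\sum_{s\ge0}e^{-3(\ell_k+s)}\le e^{-\ell_k}$.

If $k$ is active, take $u_b=x^\star$. Since $\ell_k\le\bar H$, (T3.2) puts $x^\star$ in every $\K_b$, and $R_T\le3.5\sqrt T$. If $r_k>T$, then $R_T\le r_k$ always.

In the remaining case, $\zeta r_k>2\sqrt{T\ell_k}$. Put $\gamma_b=\beta_b(\ell_k)/\zeta$. If $\gamma_b\ge1$, the regret of block $b$ is trivially at most $n_b\gamma_b$. Otherwise take $u_b=(1-\gamma_b)x^\star+\gamma_b\hat x$. Then $G(u_b)\le-\beta_b(\ell_k)$, so (T3.2) puts $u_b$ in $\K_b$, and the regret of the block is at most $\sqrt{n_b}+n_b\gamma_b$. By (T3.1),
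\[
R_T\le3.5\sqrt T+9\sqrt{T\ell_k}/\zeta\le8r_k.
\]

\paragraph{Part (b): the violation.}
Let $\Delta_b=\sup_\K|\hat G_b-G|$. Since $\min_\K\hat G_b\le\Delta_b$, we have $G\le\beta_b(\bar H)+2\Delta_b$ on the set that generates $\K_b$. By convexity of $G$, the same holds on $\K_b$.

Apply Lemma~\ref{lem:unif} to every $i$ and $b$, with $L=\log(4m/\delta)+B-b$. The total failure probability is at most $\delta/2$. Summing as in (T3.1), and using $\ell_0\ge\log(2m)$, we get
\[
\sum_tG(x_t)=\mathcal{O}\Big(\sqrt{T\big(\bar H+d+\log(1/\delta)\big)}\Big).
\]
By the Azuma--Hoeffding inequality, $\sum_t(g_t^{(i)}(x_t)-\bar g^{(i)}(x_t))\le\sqrt{2T\log(2m/\delta)}$ for all $i$, except with probability $\delta/2$. Add the two bounds and sum over $i$. \qed

\section{Proofs of the Corollaries}
\paragraph{Corollary \ref{cor:minimax}.}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:full}(b) with $\delta=1/2$, together with $\hat V_T\le mT$.

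The lower bounds are trivial if no scale is active for $C\zeta$. Otherwise let $K^\star$ be the last such scale, and let $K\le K^\star$ be the largest scale with $72Ar_K\le T$. It exists because $r_0\le cT$, and $K^\star-K\le q:=\lceil\log_2(72A)\rceil$. Hence
\[
S_K\ge5^{-q}S(C\zeta),\qquad\ell_K\ge4^{-q}H(C\zeta),\qquad
\zeta r_K\le\min\{2\sqrt{T\ell_K}/C,\ cT\}.
\]
Apply Theorem~\ref{thm:lower}, noting that $K\le k(\zeta)$, and Theorem~\ref{thm:full}(a) with $\rho=Ar_K$ and $\ell=\ell_K$. For large $C$ and small $c$, the terms containing $\zeta$ are at most half of the leading terms. \qed

\paragraph{Corollary \ref{cor:gauss}.}
For (a), put $\ell=T/(32C_R^2)$, which is at least $\max\{16,\log m\}$ for large $T$. The hypothesis at $\delta=e^{-\ell}$ gives $\PP(R_T>T/4)\le e^{-\ell}$. By Theorem~\ref{thm:full}(a), with probability at least $9/10$,
\[
\frac{\hat V_T}{m}\ge\frac{T}{34C_R}-\zeta T-2\sqrt T\ge\frac{T}{60C_R}.
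\]
For (b), take $\ell_k=4^k(16+\log m)$ and $r_k=3\sqrt{T\ell_k}/\zeta$. No scale is active, so Theorem~\ref{thm:upper} gives the violation bound. For the regret, use the least $k$ with $\ell_k\ge\log(1/\delta)$. \qed

\paragraph{Corollary \ref{cor:rates}.}
For the first three rows take, respectively,
\[
\ell_k=\ell_02^{k/a},\qquad\ell_k=16\cdot2^k,\qquad\ell_k=16+k\log2,
\]
where in the first case $\ell_0$ is a large constant depending on $a$. Set $r_k=\phi(e^{-\ell_k})$. These are tail profiles that satisfy Assumption~\ref{as:prof}. The regret requirement implies meeting the profile with factor $C'$. Conversely, meeting it with factor $8$ implies the requirement for large $C'$, by rounding $\log(1/\delta)$ up to the next $\ell_k$.

The definition of an active scale now gives
\begin{align*}
\text{row 1:}\quad&S(\zeta)\asymp H(\zeta)\asymp\min\{T^{1/(2a)},\zeta^{-2/(2a-1)}\},\\
\text{row 2:}\quad&S(0)\asymp H(0)\asymp T^{1-\beta},\\
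\text{row 3:}\quad&S(\zeta)\asymp N^2,\qquad H(\zeta)\asymp N.
\end{align*}
For the last row put $L=\log(1/\delta)$, $r_0=\sqrt{TL}$ and $\ell_k=\max\{L,\log(k+2)\}$. If $r_k\le T$, then $k+2\le\log T$ and so $\ell_k=L$. Since $R_T\le T$, meeting this profile with factor $C'$ is the same as the single requirement. The active scales are those with $2^k\le\min\{\sqrt{T/L},2/\zeta\}$. Hence $S(\zeta)\asymp NL$ and $H(\zeta)=L$.

In every row $k(\zeta)=\mathcal{O}(N)$ and $S(\zeta)=\mathcal{O}(T)$, and multiplying $\zeta$ by a constant changes the area and height only by constant factors. Wherever the full-function rate is claimed, $d=\mathcal{O}(H(\zeta))$. Corollary~\ref{cor:minimax} gives the table, and its additive $\sqrt T$ terms are absorbed because $N$ is large. \qed

\end{document}
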